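# Zero Entropy Characterizes Lossless Learning to Schedule in Closed, Shift-Invariant Wireless Channel Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler that does not know the time-varying service rates of a wireless network must learn them from the links it activates. Existing guarantees assume that the rates, or a stabilizing reference schedule, change slowly. We determine exactly when this learning costs no throughput.

We study single-hop networks with arbitrary interference and independent, bounded arrivals and services of unknown distribution. The mean service rates are bounded away from zero, and are known only to lie in a closed, shift-invariant family of sequences. We prove that one policy can support the entire stability region of fully informed policies **if and only if the rate ratios of competing links have zero topological entropy**. For every such family, we give a variational formula for the largest fraction of that region that can be guaranteed. A single parameter-free policy attains this fraction for all families at once.

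We also bound the fraction lost when links are constrained separately, each has a pairwise conflict, and rates stay away from their maximum. It lies between constant multiples of $\delta_*^2$ and $\delta_*$, where $\delta_*$ is a critical radius of the metric entropy. Both exponents are sharp. Our results concern stability and give no explicit backlog rates.

**Keywords:** Scheduling, Wireless Network, Non-stationarity, Partial Observability, Entropy

## 1 Introduction

Max-Weight scheduling [15, 10] needs the current service rates of the links. In mobile networks these rates change, are not announced, and are observed only through noisy feedback from active links. A basic question is how much of the stability region this ignorance costs.

Nothing is lost when the rates are constant [13]. Yang, Srikant and Ying [19] treat smoothly varying rates in multi-server systems. Our starting point is the work of Nguyen and Modiano [11], who allow general interference. They assume that the total variation over $L$ slots is $O(L^\alpha)$ with $\alpha<1$. Their MW-UCB policy, tuned to $\alpha$, $\beta<1$ and the horizon $T$, stabilizes all traffic for which an informed policy has backlog $O(T^\beta)$.

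Huang, Golubchik and Huang [6] and Dai and Huang [4] allow arbitrary rates, but require a slowly varying reference schedule. Other works assume that the current channel state is observed [8], assume a known Markov law [7], or compete only with state-oblivious schedules [17].

The variation conditions are sufficient, but they do not tell us which kinds of non-stationarity can be learned. This question must be asked of a *family* of rate sequences, since any single sequence can be built into a policy. We consider all closed, shift-invariant families. These express prior knowledge that constrains finite stretches of time and remains valid as time passes. The variation assumption of [11], with its constants fixed, defines one such family.

For single-hop networks with independent bounded noise, our contributions are as follows. The first three assume mean service rates bounded away from zero.

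- **An exact criterion (Theorem 1).** The full idealized stability region is achievable if and only if the rate ratios of competing links have zero topological entropy. The interference constraints and the coupling between the links' mean rates are arbitrary. Fading with finitely many propagation paths is therefore free at any speed. Unrestricted band-limited fading on conflicting links has a positive cost at any bandwidth.
- **The optimal fraction (Theorem 2).** The largest achievable fraction of the idealized region is given by a variational formula over ergodic measures. One policy, MW-BR, attains it without knowing the family.
- **The size of the loss (Theorem 3).** For separately constrained links with pairwise conflicts and rates away from their maximum, metric entropy bounds the loss on both sides, with sharp exponents.
- **Throughput-optimality without a variation assumption (Theorem 4).** MW-BR stabilizes every closed, shift-invariant family of joint traffic and channel sequences that any admissible policy stabilizes.

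The closest work on the role of entropy is that of Min and Russo [9]. They bound Bayesian bandit regret by the entropy rate of the optimal action, observe that variation common to all arms is harmless, and prove a converse for a particular family of problems. For one known stationary law, the sufficiency of zero entropy is essentially their bound. We add necessity for *every* family, and the passage from stationary laws to all sequences in a family and all traffic in the idealized region.

Section 2 gives the model and Section 3 states the characterization. Section 4 develops MW-BR. Section 5 proves the entropy criterion, Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Network Model

The network has a set $E$ of $n$ links and a set $\mathcal M\subseteq\{0,1\}^E$ of feasible activations. Every link belongs to some activation. We take $\mathcal M$ to be closed under switching links off. This loses no generality, because a policy can activate a superset of the links it wants and ignore the extra service.

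In slot $t=0,1,\dots$, link $e$ receives $a_e(t)$ units of traffic and has service capacity $\theta_e(t)$. These variables are mutually independent and normalized to lie in $[0,1]$. Their means are $\lambda_e(t)$ and $\mu_e(t)$. The scheduler picks $x(t)\in\mathcal M$, giving effective service $b_e(t)=x_e(t)\theta_e(t)$. Starting from $Q(0)=0$,
$$Q_e(t+1)=\big(Q_e(t)+a_e(t)-b_e(t)\big)^+ .$$
The pair of mean sequences $\omega=(\lambda,\mu)$ is the *environment*. It does not react to the scheduler. The set of all environments is $\Omega$.

Call a set of links *infeasible* if its indicator is not in $\mathcal M$. Two distinct links *compete* if they lie in a common minimal infeasible set. When interference is given by a conflict graph, this means that they are adjacent.

### 2.2 Notations and Facts from Ergodic Theory

Let $\Delta$ be the probability simplex on $E$. Logarithms are natural. We write $H$ for Shannon entropy and $I$ for mutual information.

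Sequences with values in a compact subset of Euclidean space carry the product topology and the shift $(\sigma z)(t)=z(t+1)$. A *model* is a nonempty closed set $\mathcal Z$ of such sequences with $\sigma\mathcal Z\subseteq\mathcal Z$.

Let $N_\infty(\mathcal Z,L,\delta)$ be the least number of closed sup-norm balls of radius $\delta$ that cover the length-$L$ prefixes of $\mathcal Z$. The *topological entropy* of $\mathcal Z$ is
$$h(\mathcal Z)=\sup_{\delta>0}\limsup_{L\to\infty}\frac1L\log N_\infty(\mathcal Z,L,\delta).$$
A stationary process $z$ has *zero entropy* if $H\big(\psi(z(0)),\dots,\psi(z(L-1))\big)=o(L)$ for every finite-valued Borel function $\psi$.

We use the following standard facts about a model $\mathcal Z$ (see [16]).

- **(F1)** If $z_j\in\mathcal Z$ and $L_j\to\infty$, the empirical measures of $\{\sigma^tz_j:t<L_j\}$ have a subsequence converging weakly to an invariant measure on $\mathcal Z$.
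- **(F2)** Under any invariant measure on $\mathcal Z$, almost every $z$ is *generic*: its empirical measures converge weakly to an ergodic measure on $\mathcal Z$.
- **(F3)** We have $h(\mathcal Z)=0$ if and only if every ergodic measure on $\mathcal Z$ has zero entropy. This is the variational principle for entropy.
- **(F4)** If a continuous map commuting with $\sigma$ sends $\mathcal Z$ onto $\mathcal Z'$, the ergodic measures on $\mathcal Z'$ are exactly the images of those on $\mathcal Z$.

To lift a measure in (F4), lift one of its generic points, apply (F1), and take a typical ergodic component of the limit.

### 2.3 Policy Space and Problem Statement

An *admissible* policy chooses $x(t)$ from the values of $a,b,x$ before slot $t$ and from private randomness. An *idealized* policy may also depend on $\omega$.

A policy *stabilizes* $\omega$ if it is mean rate stable, that is $\mathbb E\|Q(T)\|_1=o(T)$, for all distributions with means $\omega$. It *strongly stabilizes* $\omega$ if $\sup_T\frac1T\sum_{t<T}\mathbb E\|Q(t)\|_1<\infty$ for all such distributions. All our impossibility results already hold for Bernoulli arrivals and services.

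As in [11], the *idealized stability region* is
$$\Lambda_s(\mu)=\{\lambda:\text{some idealized policy stabilizes }(\lambda,\mu)\}.$$
We ask how much of it one admissible policy can support, simultaneously for all $\mu$ in a model.

Given a deterministic sequence $r(t)\in\mathbb R_+^E$, let $q(0)=0$ and $q(t+1)=(q(t)+\lambda(t)-r(t))^+$. We say that $r$ *carries* $\lambda$ if $\|q(T)\|_1=o(T)$. The next Lemma is proved in Appendix A.

**Lemma 1.** *We have $\lambda\in\Lambda_s(\mu)$ if and only if $\lambda$ is carried by a sequence $r_e(t)=\mu_e(t)p_e(t)$ with $p(t)\in\operatorname{conv}\mathcal M$.*

## 3 Stability Region for Non-Stationary Networks with Unknown Statistics

### 3.1 Models of Non-Stationary Dynamics

Fix a lower bound $\kappa>0$ on the mean service rates. Our policy does not use its value.

**Definition 1 (Channel Model).** A *channel model* is a model $\mathcal Y\subseteq([\kappa,1]^E)^{\mathbb N}$. Its *ratio model* $R(\mathcal Y)$ consists of the sequences
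$$R(t)=\big(\mu_e(t)/\mu_f(t)\big)_{e,f\text{ compete}},\qquad \mu\in\mathcal Y .$$

### 3.2 Performance Metrics

**Definition 2 (Efficiency).** The efficiency $\rho(\mathcal Y)$ is the supremum of those $\rho\in[0,1]$ for which one admissible policy stabilizes $(\rho\lambda,\mu)$ for all $\mu\in\mathcal Y$ and all $\lambda\in\Lambda_s(\mu)$. The policy may be designed for $\mathcal Y$.

To evaluate $\rho(\mathcal Y)$, we first remove the dependence on distributions. Given the realized values, draw independent bits $\tilde a_e(t)\sim\mathrm{Ber}(a_e(t))$ and $\tilde\theta_e(t)\sim\mathrm{Ber}(\theta_e(t))$. Unconditionally, these bits are independent with means $\lambda_e(t)$ and $\mu_e(t)$. An admissible policy can generate the *rounded observations* $\tilde a_e(t)$ and $\tilde b_e(t)=x_e(t)\tilde\theta_e(t)$.

**Definition 3 (Block Rule).** A *$k$-rule* is a deterministic procedure that schedules $k$ consecutive slots, using only the rounded observations from earlier slots among those $k$. The finite set of $k$-rules is $\mathcal G_k$. A *randomized $k$-rule* is a mixture of $k$-rules.

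Let $\bar b_g(\omega)\in[0,1]^E$ be the expected service per slot when $g$ is run from time $0$ in $\omega$. It is a polynomial in finitely many coordinates of $\omega$, and hence is continuous.

For an invariant measure $P$ on $\Omega$ and weights $w\in\Delta$, define
$$V_k(P,w)=\max_{g\in\mathcal G_k}\int w\cdot\bar b_g\,dP,\qquad V(P,w)=\sup_kV_k(P,w).$$
The informed counterpart of $V$ is
$$V_s(P,w)=\int M(\omega,w)\,dP(\omega),\qquad M(\omega,w)=\max_{x\in\mathcal M}\sum_ew_e\mu_e(0)x_e .$$
We regard a measure on a channel model as a measure on $\Omega$ with $\lambda\equiv0$. Activating only the link of largest weight shows that, for such a measure, $\kappa/n\le V\le V_s\le1$.

### 3.3 Characterization of the Achievable Region

**Theorem 1 (Entropy Criterion).** *For every channel model $\mathcal Y$, the following are equivalent.*

1. *Some admissible policy stabilizes $(\lambda,\mu)$ for all $\mu\in\mathcal Y$ and $\lambda\in\Lambda_s(\mu)$.*
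2. *The policy MW-BR of Section 4 does so.*
3. *The ratio model has zero topological entropy: $h(R(\mathcal Y))=0$.*

*If these conditions fail, then $\rho(\mathcal Y)<1$.*

**Theorem 2 (Variational Formula).** *For every channel model $\mathcal Y$,*
$$\rho(\mathcal Y)=\inf_{P\text{ ergodic on }\mathcal Y}\ \inf_{w\in\Delta}\ \frac{V(P,w)}{V_s(P,w)}. \tag{1}$$
*MW-BR stabilizes $(\rho(\mathcal Y)\lambda,\mu)$ for all $\mu\in\mathcal Y$ and $\lambda\in\Lambda_s(\mu)$.*

To quantify the loss, define $N_2$ like $N_\infty$, using the root-mean-square norm $(\frac1L\sum_{t<L}u(t)^2)^{1/2}$. Put $h_2(\mathcal Z,\delta)=\limsup_L\frac1L\log N_2(\mathcal Z,L,\delta)$.

**Theorem 3 (Size of the Loss).** *Let $\mathcal Y=\prod_e\mathcal Y_e$, where each $\mathcal Y_e\subseteq[\kappa,1-\kappa]^{\mathbb N}$ is a model. Suppose that every link belongs to an infeasible pair. Let*
$$\delta_*=\max_e\ \inf\{\delta>0:h_2(\mathcal Y_e,\delta)\le\delta^2\}.$$
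*Then*
$$\frac{\kappa^3}{16}\,\delta_*^2\ \le\ 1-\rho(\mathcal Y)\ \le\ \frac{3n^{3/2}}{\kappa}\,\delta_* .$$

We prove Theorem 2 in Section 4.3, Theorem 1 in Section 5, and Theorem 3 in Appendix F.

## 4 Scheduling with Arbitrary and Unknown Channel Statistics

### 4.1 Exponential Weights for Learning Block Rules

We use the following guarantee for the Exp3 algorithm [2], in the form of [3, Theorem 3.1]. For $N$ arms, $J$ rounds and any fixed table of rewards in $[0,1]$, its expected reward is at least that of the best arm minus $\sqrt{2JN\log N}$.

Our arms are block rules. Let $G_m=|\mathcal G_m|\ge2$. Given a frame length $\tau$, let $m=m(\tau)$ be the largest positive integer with $mG_m\log G_m\le\sqrt\tau$, or $1$ if there is none. Then $m\le\sqrt\tau$ and $m(\tau)\to\infty$.

The procedure $\mathsf{Learn}(\tau,w)$ splits $\tau$ slots into $\lfloor\tau/m\rfloor$ blocks of length $m$ and idles in the remainder. In each block, Exp3 selects a rule from $\mathcal G_m$. Its reward is the block average of $w\cdot\tilde b(t)$. Competing with strategies of growing memory is an idea from universal prediction [5], and running a bandit algorithm on blocks appears in [1].

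Let $U_\tau(\omega,w)$ be the expected $w$-weighted service per slot of $\mathsf{Learn}(\tau,w)$, run from time $0$ in $\omega$. The following Lemma is proved in Appendix B.

**Lemma 2.** *For each $k$ there is a function $\mathrm{err}_k(\tau)$, tending to $0$ as $\tau\to\infty$, such that for all $\omega$, $w$, $\tau$ and all randomized $k$-rules $g$,*
$$U_\tau(\omega,w)\ge\frac1\tau\sum_{t<\tau}w\cdot\bar b_g(\sigma^t\omega)-\mathrm{err}_k(\tau).$$

Note that $\mathsf{Learn}(\ell,w)$ is itself a randomized $\ell$-rule. On a long frame, the learner therefore competes with frequently restarted copies of itself. This is what lets it follow an environment that moves between different regimes.

### 4.2 The MW-BR Algorithm

> **Algorithm 1: Max-Weight with Block Rules (MW-BR).** Repeat forever:
>
> 1. At the current slot $t$, let $Z=\|Q(t)\|_1$.
> 2. Set $\tau=\lfloor\sqrt Z\rfloor+1$ and $w=Q(t)/Z$, taking $w$ uniform if $Z=0$.
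> 3. Run a fresh copy of $\mathsf{Learn}(\tau,w)$ for the next $\tau$ slots.

The only input is $\mathcal M$. Freezing the weights during a frame follows [13, 11], and letting the backlog set the frame length follows [6].

### 4.3 Throughput-Optimality and Stability Results

A *demand* is a continuous function $D:\Omega\times\Delta\to[0,2]$. A model $\mathcal X\subseteq\Omega$ *meets* $D$ if
$$\int D(\omega,w)\,dP(\omega)\le V(P,w)\quad\text{for all ergodic }P\text{ on }\mathcal X\text{ and all }w\in\Delta .$$
The shortfall of the learner against $D$ is
$$\Gamma_\tau(\omega)=\sup_{w\in\Delta}\Big(\frac1\tau\sum_{t<\tau}D(\sigma^t\omega,w)-U_\tau(\omega,w)\Big)^+ .$$

The next Lemma turns a condition on stationary laws into a uniform guarantee for individual sequences. The one after it converts that guarantee into stability. They are proved in Appendices C and D.

**Lemma 3.** *If $\mathcal X$ meets $D$, then $\bar\Gamma(\tau):=\sup_{\omega\in\mathcal X}\Gamma_\tau(\omega)\to0$ as $\tau\to\infty$.*

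**Lemma 4.** *Let $\mathcal X$ meet $D$, and let $\omega=(\lambda,\mu)\in\mathcal X$. Let $r(t)\in\mathbb R_+^E$ be deterministic, with $w\cdot r(t)\le D(\sigma^t\omega,w)$ for all $t$ and $w$.*

*(a) If $r$ carries $\lambda$, then MW-BR stabilizes $\omega$.*

*(b) Suppose there are $\varepsilon,B>0$ such that $\sum_{t=t'}^{t''}(\lambda_e(t)+\varepsilon-r_e(t))\le B$ for all $e$ and all $t'\le t''$. Then MW-BR strongly stabilizes $\omega$.*

Our converses rest on the following observation.

**Lemma 5.** *Let $P$ be invariant on $\Omega$, with $\int w\cdot\lambda(0)\,dP>V(P,w)$ for some $w\in\Delta$. Then no admissible policy stabilizes $P$-almost every environment.*

*Proof.* Take Bernoulli arrivals and services, so that rounding changes nothing. The first $T$ decisions of an admissible policy then form a randomized $T$-rule. Since $Q(T)\ge\sum_{t<T}(a(t)-b(t))$,
$$\int\frac{\mathbb E_\omega[w\cdot Q(T)]}{T}\,dP(\omega)\ge\int w\cdot\lambda(0)\,dP-V(P,w)>0 .$$
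The integrand lies in $[0,1]$. By dominated convergence it cannot tend to $0$ almost everywhere. ∎

*Proof of Theorem 2.* Let $\rho^*\in[\kappa/n,1]$ be the right-hand side of (1).

*Achievability.* Let $\mathcal X$ consist of all environments with $\mu\in\mathcal Y$, and let $D=\rho^*M$. An ergodic measure $P'$ on $\mathcal X$ has an ergodic channel marginal $P$. A rule may ignore the arrivals, so
$$V(P',w)\ge V(P,w)\ge\rho^*V_s(P,w)=\int D(\cdot,w)\,dP' .$$
Thus $\mathcal X$ meets $D$.

Given $\lambda\in\Lambda_s(\mu)$, take $r$ from Lemma 1 and put $\omega=(\rho^*\lambda,\mu)$. Then $\rho^*r$ carries $\rho^*\lambda$, and $w\cdot\rho^*r(t)\le D(\sigma^t\omega,w)$. By Lemma 4(a), MW-BR stabilizes $\omega$.

*Converse.* Let $\rho^*<\rho\le1$. Choose an ergodic $P$ and a weight $w$ with $V(P,w)<\rho V_s(P,w)$. Let $x^*(t)$ maximize $\sum_ew_e\mu_e(t)x_e$, with ties broken in a fixed order. Define the constant traffic
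$$\bar\lambda_e=\int\mu_e(0)x^*_e(0)\,dP .$$
By Birkhoff's theorem, $\sum_{t<T}(\bar\lambda_e-\mu_e(t)x_e^*(t))=o(T)$ almost surely. Hence the sequence $\mu_e(t)x^*_e(t)$ carries $\bar\lambda$, and $\bar\lambda\in\Lambda_s(\mu)$ for $P$-almost every $\mu$.

Arrivals of constant mean are independent of the channel, so they only provide a rule with extra randomness. The law of $(\rho\bar\lambda,\mu)$ therefore has value $V(P,w)$. But $w\cdot\rho\bar\lambda=\rho V_s(P,w)>V(P,w)$. By Lemma 5, no admissible policy achieves $\rho$. ∎

The window-based region of [11] consists of the traffic for which some idealized policy $\pi$ satisfies $\sum\lambda_e(t)\le(1-\varepsilon)\sum\mathbb E\,b^\pi_e(t)$, for every link $e$ and on every window $[jW,(j+1)W)$. We denote it by $\mathcal C_\mu(W,\varepsilon)$.

**Corollary 1.** *Let $\mathcal Y$ be a channel model and let $\mu\in\mathcal Y$. For every $W\ge1$, $\varepsilon\in(0,1)$ and $\lambda\in\mathcal C_\mu(W,\varepsilon)$, MW-BR strongly stabilizes $(\rho(\mathcal Y)\lambda,\mu)$.*

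*Proof.* Keep $\mathcal X$ and $D$ from the preceding proof. Put
$$r_e(t)=\rho^*\big[(1-\varepsilon)\mathbb E\,b_e^\pi(t)+\varepsilon\kappa/n\big].$$
Since $M\ge\kappa/n$ on $\mathcal X$, we have $w\cdot r(t)\le D(\sigma^t\omega,w)$. Lemma 4(b) applies with margin $\rho^*\varepsilon\kappa/n$ and $B=2W$. ∎

An operator may also know something about the traffic, or about how it relates to the channel. The next Theorem shows that a policy built on such knowledge cannot stabilize a model that MW-BR fails to stabilize. It needs no lower bound on the rates.

**Theorem 4 (Throughput-Optimality).** *For every model $\mathcal X\subseteq\Omega$, the following are equivalent.*

1. *Some admissible policy stabilizes every $\omega\in\mathcal X$.*
2. *We have $\int w\cdot\lambda(0)\,dP\le V(P,w)$ for all ergodic $P$ on $\mathcal X$ and all $w\in\Delta$.*
3. *MW-BR stabilizes every $\omega\in\mathcal X$.*

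*If condition 2 holds with a uniform margin $\varepsilon>0$, then MW-BR strongly stabilizes every $\omega\in\mathcal X$.*

*Proof.* Condition 3 implies condition 1, which implies condition 2 by Lemma 5. Under condition 2, apply Lemma 4(a) with $D=w\cdot\lambda(0)$ and $r=\lambda$. Given a margin $\varepsilon$, which is necessarily at most $1$, apply Lemma 4(b) with $D=w\cdot\lambda(0)+\varepsilon$ and $r_e=\lambda_e+\varepsilon$. ∎

## 5 Entropy and the Cost of Learning

By Theorem 2, it remains to decide when $V=V_s$ for an ergodic law. For sufficiency we use a semi-bandit form of Exp4 [2], proved in Appendix E.

**Lemma 6.** *Fix $w\in\Delta$, $\eta>0$ and a distribution $p$ on $\mathcal M^L$. There is a randomized $L$-rule whose expected total $w$-weighted service, for every $\mu$ and every $z$ with $p(z)>0$, is at least*
$$\sum_{t<L}\sum_ew_e\mu_e(t)z_e(t)-\frac1\eta\log\frac1{p(z)}-\eta L .$$

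Necessity is less direct. Positive entropy says that the ratios cannot be predicted from *their own* past. The scheduler also sees the gain common to all links, which might announce future ratios in coded form (see Example 5). We show that noisy observations can never make such a prediction exact.

**Proposition 1.** *Let $P$ be ergodic on $([\kappa,1]^E)^{\mathbb N}$. Then $V(P,w)=V_s(P,w)$ for all $w\in\Delta$ if and only if the process $R$ has zero entropy under $P$.*

*Proof.* **Sufficiency.** Every minimal infeasible set lies within one connected component of the competition graph. Feasibility, and hence the maximization of $\sum_ew_e\mu_e(t)x_e$, therefore splits over these components. On each component, $R(t)$ determines $\mu(t)$ up to a positive factor. So a maximizer $x^*(t)$ can be chosen as a fixed Borel function of $R(t)$.

Let $p$ be the law of $(x^*(0),\dots,x^*(L-1))$. If $R$ has zero entropy, then $H(p)=o(L)$. Applying Lemma 6 with $z=x^*$ and integrating over $P$ gives
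$$V_L(P,w)\ge V_s(P,w)-\frac{H(p)}{\eta L}-\eta .$$
Let $L\to\infty$ and then $\eta\to0$.

**Necessity.** Extend $\mu$ to a stationary process indexed by $\mathbb Z$. Given $\mu$, let $Y_e(t)$ be independent Bernoulli variables with means $\mu_e(t)$, representing $\tilde\theta_e(t)$. Let $\mathcal F_t$ be the completed σ-field generated by $\{Y(u):u<t\}$. Assume that $V(P,w)=V_s(P,w)$ for all $w$.

*Step 1: the past observations determine $R(0)$.* Fix $w$. Let $\hat x$ be an $\mathcal F_0$-measurable maximizer of $\sum_ew_e\mathbb E[\mu_e(0)\mid\mathcal F_0]\,x_e$. The decision of any rule in slot $t$ is $\mathcal F_t$-measurable. By conditioning and stationarity,
$$V(P,w)\le\mathbb E\sum_ew_e\mu_e(0)\hat x_e\le V_s(P,w).$$
The two ends are equal, so $\hat x$ almost surely maximizes $\sum_ew_e\mu_e(0)x_e$.

Let $e,f$ lie in a minimal infeasible set $S$, and let $s>0$ be rational. Take $w$ proportional to $1$ on $e$, to $s$ on $f$, to $(1+s)/\kappa$ on the rest of $S$, and to $0$ outside $S$.

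Every proper subset of $S$ is feasible. An optimal activation thus omits exactly one link of $S$, one of least weighted rate, and that link is $e$ or $f$. Almost surely, then, $\hat x_e=1$ if $\mu_e(0)/\mu_f(0)>s$, and $\hat x_e=0$ if $\mu_e(0)/\mu_f(0)<s$. Letting $s$ range over the positive rationals shows that this ratio is $\mathcal F_0$-measurable. Hence, for a Borel function $\phi$,
$$R(0)=\phi\big(Y(-1),Y(-2),\dots\big)\quad\text{almost surely}. \tag{2}$$

*Step 2: the past observations determine all future ratios.* Fix $k\ge1$. Let $\mathbf 1$ be the all-ones vector, and consider the event
$$A=\big\{R(0)\ne\phi\big(\mathbf 1,\dots,\mathbf 1,Y(-k-1),Y(-k-2),\dots\big)\big\},$$
in which the first $k$ arguments are replaced by $\mathbf 1$. This event depends only on $\mu$ and $\{Y(u):u<-k\}$.

Given those variables, the event $A'=\{Y(-1)=\dots=Y(-k)=\mathbf 1\}$ has probability at least $\kappa^{nk}$. By (2),
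$$0=\Pr(A\cap A')\ge\kappa^{nk}\Pr(A).$$
So $R(0)$ is $\mathcal F_{-k}$-measurable. By stationarity, $R(k)$ is $\mathcal F_0$-measurable for every $k\ge0$.

*Step 3: the ratios have zero entropy.* This step is the classical fact that the remote past of a finite-valued process carries no entropy [12]. We include its proof.

Let $\zeta(t)=\psi(R(t))$ be finite-valued. Write $\zeta^L$ and $Y^L$ for the values in slots $0,\dots,L-1$. Let $h_Y=H(Y(0)\mid\mathcal F_0)$ be the entropy rate of $Y$, so that $H(Y^L)=Lh_Y+o(L)$.

By Step 2, $\zeta^L$ is $\mathcal F_0$-measurable. Therefore $H(Y^L\mid\zeta^L)\ge H(Y^L\mid\mathcal F_0)=Lh_Y$, which gives $I(\zeta^L;Y^L)=o(L)$. Also,
$$H(\zeta^L\mid Y^L)\le\sum_{t<L}H\big(\zeta(0)\mid Y(-t),\dots,Y(-1)\big)=o(L),$$
because the summands tend to $H(\zeta(0)\mid\mathcal F_0)=0$ by martingale convergence. Adding the two estimates gives $H(\zeta^L)=o(L)$. ∎

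*Proof of Theorem 1.* By Theorem 2, conditions 1 and 2 are each equivalent to $\rho(\mathcal Y)=1$. By (1), this holds exactly when $V(P,w)=V_s(P,w)$ for all $w$ and all ergodic $P$ on $\mathcal Y$. By Proposition 1 and (F4), that is equivalent to every ergodic measure on $R(\mathcal Y)$ having zero entropy. By (F3), this is condition 3. ∎

## 6 Examples

### 6.1 Models with No Loss

**Example 1 (Sublinear variation).** Fix any function $\varphi(L)=o(L)$. Let $\mathcal Y$ consist of the sequences in $[\kappa,1]^E$ with
$$\sum_{t=u+1}^{u+L}\|\mu(t)-\mu(t-1)\|_\infty\le\varphi(L)\quad\text{for all }u,L.$$
Under any invariant measure, $L\,\mathbb E\|\mu(1)-\mu(0)\|_\infty\le\varphi(L)$, so $\mu$ is almost surely constant. By (F3) and (F4), $h(R(\mathcal Y))=0$.

Under the variation assumption of [11], MW-BR therefore stabilizes all of $\Lambda_s(\mu)$. It is also strongly stable on every window-based region, however small the slack.

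**Example 2 (Fast multipath fading).** Let
$$\mu_e(t)=c(t)\,F_e(y_e+t\nu_e).$$
Here $y_e,\nu_e\in(\mathbb R/\mathbb Z)^K$ are the unknown phases and Doppler shifts of $K$ paths. The unknown function $F_e$ takes values in $[\sqrt\kappa,1]$ and satisfies a fixed Lipschitz bound. The common gain $c(t)\in[\sqrt\kappa,1]$ is an arbitrary sequence. The family is shift-invariant, and it is closed because it is a continuous image of a compact set.

The gain cancels in the ratios. To fix $L$ consecutive ratios within $\delta$, it suffices to fix $F_e$ and $y_e$ within $O(\delta)$, and $\nu_e$ within $O(\delta/L)$. For fixed $\delta$, this gives $N_\infty=O(L^{nK})$. The entropy is zero and nothing is lost, although the total variation is typically linear in time.

### 6.2 Models with Positive Loss

The remaining examples have two links that cannot be active together.

**Example 3 (Band-limited fading).** Fix an integer $d\ge1$. Let each $\mathcal Y_e$ consist of the samples of $\frac12+f$, where $f:\mathbb R\to[-\frac14,\frac14]$ has spectrum in $[-1/d,1/d]$ cycles per slot. This set is closed, by Bernstein's inequality and the Arzelà–Ascoli theorem.

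Since $\sum_j\operatorname{sinc}^2(u-j)=1$, the function $f(t)=\frac14\sum_j\pm\operatorname{sinc}^2(t/d-j)$ is allowed for every choice of signs. So the rate can be chosen freely from $\{\frac14,\frac34\}$ at every multiple of $d$.

By the Gilbert–Varshamov bound, $k$ such choices admit at least $e^{k/8}$ patterns at pairwise Hamming distance at least $k/4$. Hence $h_2(\mathcal Y_e,\delta)\ge1/(8d)$ whenever $\delta^2<1/(64d)$, and $\delta_*^2\ge1/(64d)$. By Theorem 3, every policy loses a fraction $\Omega(1/d)$.

**Example 4 (Both exponents in Theorem 3 are sharp).** First let $\mathcal Y_e=\{\frac12-a,\frac12+a\}^{\mathbb N}$ with $0<a\le\frac14$. One ball of radius $a$ covers it, so $\delta_*\le a$. For independent uniform signs and equal weights, $V=\frac14$ and $V_s=\frac{1+a}4$. Thus $1-\rho\ge\frac a{1+a}\ge\frac45\delta_*$.

Next let each rate equal $\frac34$, apart from one-slot dips to $\frac14$ that are at least $d$ slots apart. As in Example 3, $\delta_*^2\ge1/(64d)$. Ignoring the dips loses at most $1/(2d)$ of weighted service per slot, and $V_s\ge\frac18$. Thus $1-\rho\le4/d\le256\,\delta_*^2$.

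**Example 5 (A coded common gain).** For coupled links, the loss can be arbitrarily small at a fixed positive ratio entropy. By the Gilbert–Varshamov bound, there is an integer $d$ such that, for all large $k$, some binary code with $2^k$ words has length $L=dk$ and distance at least $0.45L$.

Give each block of $L$ slots an arbitrary $k$-bit message. During the $i$-th group of $d$ slots, bit $i$ selects either $\mu(t)=c(t)(1,0.9)$ or $\mu(t)=c(t)(0.9,1)$. The gain $c(t)\in\{0.1,0.9\}$ spells the codeword of the *next* block's message. These sequences and their shifts form a channel model whose ratio entropy is $(\log2)/d$ for every $k$.

A rounded observation of either link differs from the code bit with probability at most $0.19$. By Azuma's inequality, a rule that knows the block boundaries decodes the next message with error probability $e^{-\Omega(L)}$. Exp3 over the $L$ possible alignments, run on long stretches whose length is a multiple of $L$, matches this rule up to a vanishing term. By Theorems 1 and 2,
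$$0<1-\rho\le e^{-\Omega(L)}.$$

## 7 Conclusion

We studied single-hop networks with independent bounded noise, under closed, shift-invariant channel models with rates bounded away from zero. In this setting, learning preserves the idealized stability region exactly when the rate ratios of competing links have zero entropy. Otherwise, the best achievable fraction is determined by the model's ergodic measures, and one policy attains it for every model.

MW-BR settles what is achievable, but it is not a practical scheduler. It searches a set of rules that is doubly exponential in the block length, and our compactness argument gives no convergence rate. Efficient policies with explicit backlog bounds for fast zero-entropy channels, such as those of Example 2, are a natural next goal.

## Appendix

### A Proof of Lemma 1

Unrolling the queue recursion gives
$$Q_e(T)=\max_{0\le u\le T}\sum_{u\le t<T}(a_e(t)-b_e(t)).$$
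The same formula holds for $q$, with $\lambda-r$ in place of $a-b$.

Given a stabilizing policy, put $p(t)=\mathbb E\,x(t)$. Then $r(t)=\mathbb E\,b(t)$, and Jensen's inequality gives $q_e(T)\le\mathbb E\,Q_e(T)=o(T)$.

Conversely, given $p$, draw the $x(t)\in\mathcal M$ independently with means $p(t)$. Then $Q_e(T)\le q_e(T)+2\max_{u\le T}|S_u|$, where $S_u$ is a sum of $u$ independent, centered, bounded variables. By Doob's inequality, the maximum has expectation $O(\sqrt T)$. ∎

### B Proof of Lemma 2

With $m=m(\tau)$, set
$$\mathrm{err}_k(\tau)=\sqrt{2mG_m\log G_m/\tau}+m/\tau+k/m .$$
This tends to $0$ by the choice of $m$. If $m<k$, it exceeds $1$ and the claim is trivial. So assume $m\ge k$.

Define a randomized $m$-rule $g'$ as follows. It idles for a uniformly random number of slots in $\{0,\dots,k-1\}$. It then runs fresh copies of $g$ back to back, for as long as a complete copy fits.

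Each offset $0,\dots,m-k$ starts a copy with probability $1/k$. In a block beginning at slot $u$, the expected total weighted service of $g'$ is therefore
$$\sum_{t=u}^{u+m-k}w\cdot\bar b_g(\sigma^t\omega)\ \ge\ \sum_{t=u}^{u+m-1}w\cdot\bar b_g(\sigma^t\omega)-k .$$

Condition on all the bits $\tilde a$ and $\tilde\theta$, including those of inactive links. This fixes the reward of every $m$-rule in every block, so the Exp3 guarantee applies. Now remove the conditioning and use $\mathbb E\,\tilde b(t)=\mathbb E\,b(t)$.

The learner's expected total weighted service is then at least that of any fixed $m$-rule, minus $\sqrt{2\tau mG_m\log G_m}$. The same holds against the mixture $g'$. Summing the display over the blocks loses at most $\tau k/m$, and the leftover slots lose at most $m$. Divide by $\tau$. ∎

### C Proof of Lemma 3

*Continuity.* For each $w$, the function $U_\ell(\cdot,w)$ is a convex combination of the functions $w\cdot\bar b_g$ with $g\in\mathcal G_\ell$. Since $\mathcal G_\ell$ is finite, the family $\{U_\ell(\cdot,w)\}_w$ is equicontinuous. Also, $D$ is uniformly continuous. Hence $\Gamma_\ell$ is continuous, with values in $[0,2]$.

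*Comparison of two scales.* Apply Lemma 2 to $g=\mathsf{Learn}(\ell,w)$, for which $w\cdot\bar b_g=U_\ell(\cdot,w)$. This gives
$$U_\tau(\omega,w)\ge\frac1\tau\sum_{t<\tau}\Big[\frac1\ell\sum_{i<\ell}D(\sigma^{t+i}\omega,w)-\Gamma_\ell(\sigma^t\omega)\Big]-\mathrm{err}_\ell(\tau).$$
Shifting the sum of $D$ over $t$ by $i$ slots changes it by at most $2i$. Therefore
$$\Gamma_\tau(\omega)\le\frac1\tau\sum_{t<\tau}\Gamma_\ell(\sigma^t\omega)+\mathrm{err}_\ell(\tau)+\frac\ell\tau . \tag{3}$$

*Generic points.* Let $\omega$ be generic for an ergodic measure $P$ on $\mathcal X$. We claim that $\Gamma_\ell(\omega)\to0$. Otherwise there are $c>0$, $\ell_j\to\infty$ and $w_j\to w$ with
$$\frac1{\ell_j}\sum_{t<\ell_j}D(\sigma^t\omega,w_j)-U_{\ell_j}(\omega,w_j)\ge c .$$
For every $k$ and $g\in\mathcal G_k$, Lemma 2 and genericity then give
$$\int D(\cdot,w)\,dP-\int w\cdot\bar b_g\,dP\ge c .$$
So $\int D(\cdot,w)\,dP\ge V(P,w)+c$. This contradicts the assumption that $\mathcal X$ meets $D$.

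*Uniformity.* We finish with the compactness argument of the semi-uniform ergodic theorems [14]. Choose $\omega_j\in\mathcal X$ and $\tau_j\to\infty$ with $\Gamma_{\tau_j}(\omega_j)\to\limsup_\tau\bar\Gamma(\tau)$. By (F1), we may assume that the empirical measures of $\{\sigma^t\omega_j:t<\tau_j\}$ converge to an invariant measure $P$ on $\mathcal X$. By (3) and continuity,
$$\limsup_\tau\bar\Gamma(\tau)\le\int\Gamma_\ell\,dP\quad\text{for every }\ell .$$
By (F2), the claim above and dominated convergence, the right-hand side tends to $0$ as $\ell\to\infty$. ∎

### D Proof of Lemma 4

Let frame $j$ occupy the slots $I_j=[t_j,t_{j+1})$. Denote its length by $\tau_j$, its weights by $w_j$, and the history at its start by $\mathcal H_j$. Put $Z_j=\|Q(t_j)\|_1$ and $\Phi_j=\|Q(t_j)\|_2^2$.

Each queue changes by at most $1$ per slot, and
$$\|Q(t+1)\|_2^2\le\|Q(t)\|_2^2+2Q(t)\cdot(a(t)-b(t))+n .$$
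Summing over the frame gives
$$\Phi_{j+1}-\Phi_j\le2Q(t_j)\cdot\sum_{t\in I_j}(a(t)-b(t))+n\tau_j^2 .$$
Since $\sigma^{t_j}\omega\in\mathcal X$, the conditional expected weighted service in the frame satisfies
$$\tau_jU_{\tau_j}(\sigma^{t_j}\omega,w_j)\ge\sum_{t\in I_j}w_j\cdot r(t)-\tau_j\bar\Gamma(\tau_j).$$
Using $Q(t_j)=Z_jw_j$, we obtain
$$\mathbb E[\Phi_{j+1}-\Phi_j\mid\mathcal H_j]\le2Q(t_j)\cdot\sum_{t\in I_j}(\lambda(t)-r(t))+\tau_j\big(2Z_j\bar\Gamma(\tau_j)+n\tau_j\big). \tag{4}$$

Let $J\le T$ be the number of frames that start before slot $T$. For $j<J$ we have $Z_j\le nT$, so $T\le t_J\le T':=T+\sqrt{nT}$. The event $\{j<J\}$ is determined by $\mathcal H_j$. Hence $\mathbb E\,\Phi_J$ is at most the expected sum, over $j<J$, of the right-hand side of (4).

**(a)** We have $\sum_{t\in I_j}(\lambda(t)-r(t))\le q(t_{j+1})-q(t_j)$ in every coordinate. Summation by parts gives
$$\sum_{j<J}Q(t_j)\cdot\big(q(t_{j+1})-q(t_j)\big)=Q(t_J)\cdot q(t_J)-\sum_{j<J}\big(Q(t_{j+1})-Q(t_j)\big)\cdot q(t_{j+1}).$$
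This is at most $2T'\max_{t\le T'}\|q(t)\|_1=o(T^2)$.

By Lemma 3, the remaining terms of (4) sum to at most
$$T'\sup_{0\le z\le nT}\Big(2z\,\bar\Gamma(\lfloor\sqrt z\rfloor+1)+n(\sqrt z+1)\Big)=o(T^2).$$
Thus $\mathbb E\,\Phi_J=o(T^2)$, and
$$\mathbb E\|Q(T)\|_1\le\sqrt{n\,\mathbb E\,\Phi_J}+n\sqrt{nT}=o(T).$$

**(b)** The right-hand side of (4) is at most
$$\tau_j\Big[2Z_j\big(B/\tau_j+\bar\Gamma(\tau_j)-\varepsilon\big)+n\tau_j\Big].$$
As $Z_j\to\infty$, we have $\tau_j\to\infty$ and $\tau_j=o(Z_j)$. By Lemma 3, the display is therefore at most $\tau_j(C-\varepsilon Z_j)$ for a constant $C$. Since $\Phi_J\ge0$,
$$\mathbb E\sum_{j<J}\tau_jZ_j\le CT'/\varepsilon .$$
Throughout frame $j$, we have $\|Q(t)\|_1\le Z_j+n\lfloor\sqrt{Z_j}\rfloor\le(n+1)Z_j$. Hence $\sum_{t<T}\mathbb E\|Q(t)\|_1\le(n+1)CT'/\varepsilon=O(T)$. ∎

### E Proof of Lemma 6

Start from $p_0=p$. In slot $t$, draw $z\sim p_t$ and activate $x(t)=z(t)$. Let $u_e=\sum_zp_t(z)z_e(t)$. For $z$ in the support of $p$, define
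$$\hat\ell_t(z)=\sum_ew_e\Big[1-z_e(t)+z_e(t)\,\frac{x_e(t)-\tilde b_e(t)}{u_e}\Big]\ge0,$$
with $0/0=0$. Update $p_{t+1}(z)\propto p_t(z)e^{-\eta\hat\ell_t(z)}$.

Given the past, $\hat\ell_t(z)$ has mean $1-\sum_ew_e\mu_e(t)z_e(t)$. By Jensen's inequality,
$$\hat\ell_t(z)^2\le\sum_ew_e\big[1-z_e(t)+z_e(t)x_e(t)/u_e^2\big].$$
So $\sum_zp_t(z)\hat\ell_t(z)^2$ has conditional mean at most $2$.

Now use $e^{-y}\le1-y+y^2/2$ for $y\ge0$, together with $\log(1+y)\le y$. For each $z$ in the support,
$$\begin{aligned}\log p(z)-\eta\sum_t\hat\ell_t(z)&\le\sum_t\log\sum_{z'}p_t(z')e^{-\eta\hat\ell_t(z')}\\&\le\sum_t\sum_{z'}p_t(z')\Big(-\eta\hat\ell_t(z')+\frac{\eta^2}2\hat\ell_t(z')^2\Big).\end{aligned}$$
Taking expectations and dividing by $\eta$ gives the claim. ∎

### F Proof of Theorem 3

**Upper bound.** Let $\delta>\delta_*$. Since $h_2$ is nonincreasing in its radius, $h_2(\mathcal Y_e,\delta)<\delta^2$ for every $e$. For large $L$, there are thus at most $e^{nL\delta^2}$ centers $c$ such that every $\mu\in\mathcal Y$ is, on each link, within root-mean-square distance $\delta$ of one of them.

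Fix $w$. For a center $c$, let $z^c(t)$ maximize $\sum_ew_ec_e(t)x_e$. Under $\mu$, the activation $z^c(t)$ falls short of the optimum by at most $\sum_ew_e|\mu_e(t)-c_e(t)|$. For the center close to $\mu$, this averages to at most $\delta$ per slot.

Apply Lemma 6 with the uniform distribution on the schedules $z^c$ and with $\eta=\sqrt n\,\delta$. For every invariant measure on $\mathcal Y$, we get
$$V_s-V\le\delta+2\sqrt n\,\delta\le3\sqrt n\,\delta .$$
Divide by $V_s\ge\kappa/n$, use (1), and let $\delta\downarrow\delta_*$.

**Lower bound.** We show that efficient scheduling forces accurate prediction, and then apply an information argument in the style of Yang and Barron [18]. Note that $\kappa\le\frac12$. Fix a link $e$, a link $f$ with $\{e,f\}$ infeasible, and $\varepsilon>1-\rho(\mathcal Y)$. Put
$$v=2\varepsilon/\kappa^2,\qquad \delta^2=8v/\kappa=16\varepsilon/\kappa^3 .$$

By Theorem 2, the model $\{0\}\times\mathcal Y$ meets the demand $\rho(\mathcal Y)M$. Since $M\le1$, Lemma 3 shows that for all large $\tau$,
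$$U_\tau(\omega,w)\ge\frac1\tau\sum_{t<\tau}M(\sigma^t\omega,w)-\varepsilon\qquad\text{for all }\omega\in\{0\}\times\mathcal Y,\ w\in\Delta. \tag{5}$$

Let $\mathcal S\subseteq\mathcal Y_e$ be a maximal set whose length-$\tau$ prefixes have pairwise root-mean-square distance greater than $\delta$. It is finite, and $|\mathcal S|\ge N_2(\mathcal Y_e,\tau,\delta)$. Draw $\mu_e=\xi$ uniformly from $\mathcal S$. Fix the other links' sequences arbitrarily in their models, and write $\nu=\mu_f$. Let $Y(t)=\tilde\theta_e(t)$ and
$$\hat\xi(t)=\mathbb E[\xi(t)\mid Y(0),\dots,Y(t-1)].$$

*Step 1: the prediction error is small.* For $s\ge0$, put weights $1/(1+s)$ on $e$ and $s/(1+s)$ on $f$. The learner's decision in slot $t$ depends only on $Y(0),\dots,Y(t-1)$ and on variables independent of $(\xi,Y)$. It activates at most one of $e$ and $f$. Its expected weighted service in that slot is thus at most $\mathbb E\max\{\hat\xi(t),s\nu(t)\}/(1+s)$. By (5),
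$$\frac1\tau\sum_{t<\tau}\mathbb E\Big[\max\{\xi(t),s\nu(t)\}-\max\{\hat\xi(t),s\nu(t)\}\Big]\le\varepsilon(1+s). \tag{6}$$

For $z\in[0,1]$ and $\nu\in[\kappa,1]$,
$$\int_0^{1/\kappa}\max\{z,s\nu\}\,ds=\frac{z^2}{2\nu}+\frac{\nu}{2\kappa^2}.$$
Also, $\int_0^{1/\kappa}(1+s)\,ds\le\kappa^{-2}$ and $\mathbb E[\xi(t)^2-\hat\xi(t)^2]=\mathbb E(\xi(t)-\hat\xi(t))^2$. Integrating (6) over $s\in[0,1/\kappa]$ therefore gives
$$\frac1\tau\sum_{t<\tau}\mathbb E\big(\xi(t)-\hat\xi(t)\big)^2\le v. \tag{7}$$

*Step 2: the observations carry little information.* The Bernoulli divergence satisfies $\mathrm{kl}(y\|y')\le(y-y')^2/(y'(1-y'))$, and $\hat\xi(t)(1-\hat\xi(t))\ge\kappa/2$. By the chain rule and (7),
$$I(\xi;Y^\tau)=\sum_{t<\tau}\mathbb E\,\mathrm{kl}\big(\xi(t)\,\|\,\hat\xi(t)\big)\le\frac{2\tau v}\kappa=\frac{\tau\delta^2}4 .$$

*Step 3: the observations identify $\xi$.* By (7) and Markov's inequality, $\hat\xi$ is within root-mean-square distance $\delta/2$ of $\xi$, except with probability at most $4v/\delta^2=\kappa/2\le\frac14$. When it is that close, $\xi$ is the unique element of $\mathcal S$ nearest to $\hat\xi$. Fano's inequality now gives
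$$\tfrac34\log|\mathcal S|\le\tfrac14\tau\delta^2+\log2 .$$

Letting $\tau\to\infty$ shows that $h_2(\mathcal Y_e,\delta)\le\delta^2/3$. This holds for every $e$, so $\delta_*^2\le16\varepsilon/\kappa^3$. Finally, let $\varepsilon\downarrow1-\rho(\mathcal Y)$. ∎
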